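# On Convergence of Moments for Stein Variational Gradient Descent with Gaussian and Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the particles of Stein variational gradient descent (SVGD) reproduce the moments of the target when a standard bounded kernel is used. Finite-particle rates are known for the kernel Stein discrepancy, but for Gaussian and Matérn kernels this discrepancy controls neither moments nor, in dimension three or more, tightness. We show that the algorithm itself supplies the missing uniform integrability. For dissipative targets with a Lipschitz score, the tail of the particle cloud is bounded by its initial tail plus a rapidly decaying term, for all numbers of particles and iterations. Consequently, with a constant step size, all but a vanishing fraction of the first $T$ iterates of $N$ particles are close to the target in Wasserstein distances of all orders, however $N$ and $T$ tend to infinity. For a Matérn kernel of order $s$ we obtain every Wasserstein exponent below $1/(d+2s+6)$ and, for smooth targets, every exponent below $1/2$ for moments.

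## 1 Introduction

Consider a probability density $\pi\propto e^{-V}$ on $\mathbb R^d$, for instance a posterior, whose mean, covariance or higher moments are wanted. Stein variational gradient descent [11] replaces $\pi$ by $N$ interacting particles. Given a kernel $\kappa(x-y)$, step sizes $\gamma_n$ and the current empirical measure $\mu_n$, it moves each particle from $x$ to $x+\gamma_nv_{\mu_n}(x)$. That is,
$$
\mu_{n+1}=(\mathrm{id}+\gamma_nv_{\mu_n})_\#\mu_n,\qquad
v_\mu(x)=-\int\big[\kappa(x-y)\nabla V(y)+\nabla\kappa(x-y)\big]\,\mu(dy).\tag{1.1}
$$
The usual kernel is Gaussian. The moments of the particles are then reported in place of those of $\pi$.

This practice raises a basic question: if (1.1) is run for a long time with many particles, are the reported moments nearly correct? To our knowledge this has been open for the Gaussian kernel, even for the covariance of a Gaussian target. The difficulty is that an isolated particle feels the confining force $-\nabla V$ only with weight $1/N$, so the usual drift conditions degenerate as $N$ grows.

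We give an affirmative answer, for all but a vanishing fraction of the iterations and with no relation imposed between running time and particle number. Section 2 proves a deterministic tail bound. Section 3 states the resulting convergence theorems, and Section 4 contains applications and the remaining proofs.

## 2 Uniform integrability of the particles

### 2.1 Stein discrepancy and moments

We write $\mu(f)=\int f\,d\mu$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the number of particles or iterations. The following two conditions are assumed throughout.

**(V)** $V\in C^2(\mathbb R^d)$, and for some $L,m,b>0$ and all $x$,
$$\|\nabla^2V(x)\|_{\rm op}\le L,\qquad x\cdot\nabla V(x)\ge m|x|^2-b.$$

**(K)** $\kappa(z)=\int e^{i\xi\cdot z}\lambda(\xi)\,d\xi$, where $\lambda$ is an even, continuous, strictly positive probability density with $\ell^2:=\int|\xi|^2\lambda(\xi)\,d\xi<\infty$. Moreover, for some $K,a>0$ and all $z$,
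$$0<\kappa(z)\le Ke^{-|z|^a/K},\qquad|\nabla\kappa(z)|\le K(1+|z|)\kappa(z).$$

No convexity of $V$ is required. Under (K) we have $\kappa\le\kappa(0)=1$, and $\kappa$ has bounded continuous derivatives up to order two.

The Gaussian kernel $e^{-|z|^2/(2h^2)}$ satisfies (K) with $a=2$. The Matérn kernel of order $s>1$, given by $\lambda(\xi)\propto(1+h^2|\xi|^2)^{-s-d/2}$, satisfies it with $a=1$. For the latter, $|\nabla\kappa|\le\kappa/h$ follows from the Bessel relations $(r^s\mathsf K_s)'=-r^s\mathsf K_{s-1}$ and $\mathsf K_{s-1}\le\mathsf K_s$.

For $\mu$ with a finite first moment, the *kernel Stein discrepancy* $D(\mu)$ is given by
$$
D(\mu)^2=\int|\sigma_\mu(\xi)|^2\lambda(\xi)\,d\xi,\qquad
\sigma_\mu(\xi)=\int e^{-i\xi\cdot y}\big(i\xi+\nabla V(y)\big)\,\mu(dy).
$$
Let $\mathcal Tg=\operatorname{div}g-\nabla V\cdot g$. If $g(x)=\int e^{i\xi\cdot x}\tilde g(\xi)\,d\xi$ with $(1+|\xi|)\tilde g$ integrable, then Fubini's theorem and the Cauchy–Schwarz inequality give
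$$
\mu(\mathcal Tg)=-\int\tilde g\cdot\overline{\sigma_\mu}\,d\xi,\qquad
|\mu(\mathcal Tg)|\le D(\mu)\|g\|_\kappa,\qquad \|g\|_\kappa^2:=\int\frac{|\tilde g|^2}{\lambda}\,d\xi.\tag{2.1}
$$
The field $v_\mu$ corresponds to $\tilde g=-\lambda\sigma_\mu$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
$$
\mu(\mathcal Tv_\mu)=D(\mu)^2,\qquad|v_\mu|\le D(\mu),\qquad\|\nabla v_\mu\|_F\le\ell D(\mu),\qquad D(\mu)\le\ell+\mu(|\nabla V|).\tag{2.2}
$$

Most convergence results for SVGD are stated in terms of $D$. For infinitely many particles, entropy descent is due to [10, 9], weak convergence of the flow was proved in [13], and convergence in $W_1$ in [15]. Shi and Mackey [16] obtained the first finite-particle rate for $D$. Banerjee, Balasubramanian and Ghosal [3] improved it to $N^{-1/2}$ for time averages. Later work weakens the conditions on $V$ [18], treats a regularized algorithm [6], and studies uniform-in-time propagation of chaos for the continuous-time system [2].

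Smallness of $D$ alone does not answer our question. For Gaussian and Matérn kernels, a standard Gaussian target and $d\ge3$, there are sequences of empirical measures with $D\to0$ that are not even tight [5]. Kanagawa et al. [7] recover control of moments by changing the discrepancy so that it enforces uniform integrability.

Accordingly, the closest result to ours, the $W_2$ theorem of [3], adds the unbounded term $1+x\cdot y$ to the kernel and works in continuous time. The exact matching of Gaussian moments in [12] also relies on linear features. We leave the kernel and the algorithm unchanged.

### 2.2 A tail bound for all iterations

The next theorem applies to every initial probability measure, empirical or not.

**Theorem 2.1.** *There are $\gamma_*,c,C>0$, depending only on $V$, $K$ and $a$, such that every sequence (1.1) with $0<\gamma_n\le\gamma_*$ has the following properties.*

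*(i) For all $n\ge0$ and $R\ge0$,*
$$\mu_n(|x|\ge R+1)\le\mu_0(|x|>R)+Ce^{-cR^a}.$$

*(ii) For each $p\ge1$ we have $\sup_n\mu_n(|x|^p)\le C_p\big(1+\mu_0(|x|^p)\big)$, where $C_p$ depends only on $p$, $V$, $K$ and $a$.*

*(iii) If $|x|^p$ is uniformly integrable over a family of initial measures, then it is uniformly integrable over all iterates of all members of the family.*

The proof treats one step at a time. The theorem therefore remains true if the bandwidth is chosen adaptively at each step from a fixed compact subset of $(0,\infty)$.

The following example shows why the tail of the kernel enters. Let $d=1$, $V(x)=x^2/2$ and $N\ge4$, with a constant step size. Place $N-2$ particles at $0$ and two at $\pm r$, starting from $r=1$. By symmetry the configuration keeps this form. Suppose that $\kappa>0$ and $\kappa'(r)=-r\theta(r)$ with $\theta$ decreasing to zero. Then
$$
v_\mu(r)=-\frac{N-2}{N}\kappa'(r)-\frac rN+\frac{r\kappa(2r)-\kappa'(2r)}{N}\ge r\Big(\frac{\theta(r)}2-\frac1N\Big).
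$$
Thus $r$ grows geometrically as long as $\theta(r)\ge4/N$. For large $N$, a mass of $2/N=\theta(R)/2$ therefore passes the radius $R$ defined by $\theta(R)=4/N$.

For the Gaussian kernel $\theta(R)=e^{-R^2/2}$, and for the Matérn kernel $(1+|z|)e^{-|z|}$ we have $\theta(R)=e^{-R}$. So the power $a$ in (i) is sharp in both cases. For the inverse multiquadric kernel $(1+z^2)^{-1/2}$, the radius $R$ has order $N^{1/3}$ and the fourth moment reaches at least $cN^{1/3}$. Hence (ii) fails without a decay condition on $\kappa$.

### 2.3 Proof

A remote particle can move outward only if very little mass is near it. We combine this observation with a first-contact argument for the smoothed tail function. Such mass comparison arguments are familiar from aggregation-diffusion equations, see [8].

**Lemma 2.2.** *There are $\gamma_*>0$ and a function $\epsilon(r)=A_0e^{-cr^a}$, with $\gamma_*(1+A_0)\le1$, such that for every probability measure $\mu$, every $x$ and every $\gamma\in(0,\gamma_*]$,*
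$$|x+\gamma v_\mu(x)|\le|x|+\gamma\big(\epsilon(|x|)-\rho(x)\big),\qquad\text{where }\rho=\kappa*\mu.$$

*Proof.* Write $v_\mu(x)=-\rho(x)\nabla V(x)+e(x)$ and put $\delta=m/(8(L+K))$. Use (V) and (K), and split the integral at $|x-y|=\delta|x|$. This gives
$$
|e(x)|\le(L+K)\int(1+|x-y|)\kappa(x-y)\,\mu(dy)\le\Big(L+K+\frac{m|x|}8\Big)\rho(x)+A_0e^{-c|x|^a}
$$
for suitable $A_0$ and $c$.

Choose $r_0\ge1$ such that, for $|x|\ge r_0$,
$$x\cdot\nabla V(x)\ge\tfrac m2|x|^2,\qquad|\nabla V(x)|\le2L|x|,\qquad\tfrac m8|x|\ge L+K+1.\tag{2.3}$$
For such $x$ and $0\le t\le m/(8L^2)$,
$$|x-t\nabla V(x)|\le|x|\,(1-tm+4L^2t^2)^{1/2}\le|x|\,(1-tm/4).$$
Since $\rho\le1$, we may take $t=\gamma\rho(x)$ whenever $\gamma\le m/(8L^2)$. Adding the bound on $\gamma|e(x)|$ proves the claim for $|x|\ge r_0$.

For $|x|<r_0$ we have $|v_\mu(x)|\le C'$ uniformly in $\mu$. Enlarging $A_0$ so that $\epsilon(r_0)\ge C'+1$ covers this case. Finally, take $\gamma_*=\min\{m/(8L^2),1/(1+A_0)\}$. ∎

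**Lemma 2.3.** *There is $c_0>0$ such that, if $R\ge0$ and $w:\mathbb R^d\to[0,2]$ is measurable and vanishes for $|x|>R+2$, then*
$$\mu(w\rho)\ge c_0(2+R)^{-d}\mu(w)^2.$$

*Proof.* Cover the ball by at most $C(2+R)^d$ disjoint unit cubes $Q$. The gradient condition in (K) gives $\kappa(z)\ge\kappa_0>0$ for $|z|\le\sqrt d$, where $\kappa_0$ depends only on $K$ and $d$. Hence $\rho\ge\kappa_0\mu(Q)$ on $Q$, and
$$\mu(w\rho)\ge\kappa_0\sum_Q\mu(Q)\,\mu(w1_Q)\ge\frac{\kappa_0}2\sum_Q\mu(w1_Q)^2.$$
Now apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.1.* Fix $\phi\in C^1(\mathbb R)$ with $0\le\phi'\le2$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $R\ge0$ define
$$
G_n(R)=\int\phi(|x|-R)\,\mu_n(dx),\qquad\beta(R)=A\int_R^\infty(2+r)^d\,\epsilon\big((r-1)_+\big)\,dr.
$$
Here $A$ is so large that $Ac_0>1$ and $\beta(0)\ge1$. Fix $\eta>0$ and put $B=G_0+\beta+\eta$. We show by induction that $G_n<B$ on $[0,\infty)$. This is clear for $n=0$.

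Assume it for $n$, and let $\rho=\kappa*\mu_n$. For $0\le t\le\gamma_n$ set
$$
r_t(x)=|x|+t\big(\epsilon(|x|)-\rho(x)\big),\qquad G(t,R)=\int\phi(r_t(x)-R)\,\mu_n(dx).
$$
Then $G$ is continuously differentiable and $|r_t(x)-|x||\le1$. Moreover $G(0,\cdot)=G_n$, while $G(\gamma_n,\cdot)\ge G_{n+1}$ by Lemma 2.2. It therefore suffices to show that the closed set
$$\{(t,R)\in[0,\gamma_n]\times[0,\infty):G(t,R)\ge B(R)\}$$
is empty.

This set is bounded, because $G(t,R)\le\mu_n(|x|>R-1)$ and $B\ge\eta$. It has no point with $t=0$, by the induction hypothesis, and none with $R=0$, since $B(0)>1$. Suppose it is not empty, and choose a point $(t,R)$ in it with minimal $t$. By continuity, $G(t,\cdot)\le B$, with equality at $R$. Consequently
$$\partial_RG(t,R)=B'(R),\qquad\partial_tG(t,R)\ge0.\tag{2.4}$$

Let $w=\phi'(r_t-R)$, which vanishes unless $R-1<|x|<R+2$. As $G_0$ is nonincreasing, the first relation in (2.4) yields
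$$\mu_n(w)=-B'(R)\ge A(2+R)^d\,\epsilon\big((R-1)_+\big)>0.$$
Lemma 2.3 now gives
$$
\partial_tG(t,R)=\int w(x)\big(\epsilon(|x|)-\rho(x)\big)\,\mu_n(dx)
\le\mu_n(w)\Big[\epsilon\big((R-1)_+\big)-c_0(2+R)^{-d}\mu_n(w)\Big]<0.
$$
This contradicts (2.4) and completes the induction.

Letting $\eta\to0$, we obtain
$$\mu_n(|x|\ge R+1)\le G_n(R)\le G_0(R)+\beta(R)\le\mu_0(|x|>R)+Ce^{-cR^a},$$
which is (i). Multiply (i) by $pR^{p-1}$ and integrate over $R\ge u^{1/p}$. For $u\ge0$ this gives
$$
\int\big((|x|-1)_+^p-u\big)_+\,d\mu_n\le\int(|x|^p-u)_+\,d\mu_0+C\int_{u^{1/p}}^\infty pR^{p-1}e^{-cR^a}\,dR.
$$
Taking $u=0$ proves (ii), and letting $u\to\infty$ proves (iii). ∎

## 3 Convergence to the target

### 3.1 Preliminaries

Let $W_p$ be the Wasserstein distance of order $p$. Convergence in $W_p$ is equivalent to weak convergence together with uniform integrability of $|x|^p$. It is also equivalent to convergence of the integrals of all continuous functions of growth $O(1+|x|^p)$ [17, Definition 6.8 and Theorem 6.9].

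We need one further known fact. If $\nabla^2V$ is bounded below and $x\cdot\nabla V(x)\ge c|x|^2$ outside a ball, then $\pi$ satisfies a logarithmic Sobolev inequality [4]. That inequality implies Talagrand's inequality $W_2^2\le C\,\mathrm{KL}$ [14]. Under (V), every smooth positive probability density $f$ thus satisfies
$$W_2(f,\pi)^2\le C\int|\nabla\log f+\nabla V|^2f\,dx.\tag{3.1}$$

Let $Z_1,Z_2,\dots$ be independent with law $\nu$. We denote by $\mu_n^N$ the $n$th iterate of (1.1) with a constant step size $\gamma$, started from $\mu_0^N=N^{-1}\sum_{i\le N}\delta_{Z_i}$. For a horizon $T\ge1$ we put $\tau=\min(N,T)$.

### 3.2 Convergence of moments

**Theorem 3.1.** *Let $p\ge2$, $\nu(|x|^p)<\infty$ and $\mathrm{KL}(\nu\,\|\,\pi)<\infty$. There is $\bar\gamma>0$, depending only on $V$, $\kappa$ and $\nu(|x|^2)$, such that for each $\gamma\in(0,\bar\gamma]$ the statements below are true with probability one.*

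*(i) For every $\varepsilon>0$ there is a finite random constant $C_\varepsilon$ such that, for all $N,T\ge1$,*
$$\#\{n<T:W_p(\mu_n^N,\pi)>\varepsilon\}\le C_\varepsilon(1+T/N).$$

*(ii) For every continuous $f$ of growth $O(1+|x|^p)$, as $\tau\to\infty$,*
$$\frac1T\sum_{n<T}W_p(\mu_n^N,\pi)^p\to0,\qquad\frac1T\sum_{n<T}|\mu_n^N(f)-\pi(f)|\to0.$$

*(iii) The population iteration, that is, (1.1) with $\mu_0=\nu$, satisfies $W_p(\mu_n,\pi)\to0$.*

The averages in (ii) are averages of errors, so the statement concerns individual configurations of $N$ particles. The step size depends on neither $N$ nor $T$, and one may let $T\to\infty$ first.

If all moments of $\nu$ are finite, as for a nondegenerate Gaussian initialization, we also obtain rates. Call a function *tame* if it is smooth and each of its derivatives, including the function itself, grows at most polynomially.

**Theorem 3.2.** *In the setting of Theorem 3.1, let all moments of $\nu$ be finite. Each bound below holds with a nonrandom constant $C$, for all $T\ge1$ and all $N$ beyond an almost surely finite threshold.*

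*(i) For the Gaussian kernel,*
$$\frac1T\sum_{n<T}W_2(\mu_n^N,\pi)^2\le\frac C{\log(1+\tau)}.$$

*(ii) For the Matérn kernel of order $s>1$ and any $0<\alpha<1/(d+2s+6)$,*
$$\Big(\frac1T\sum_{n<T}W_2(\mu_n^N,\pi)^2\Big)^{1/2}\le C\tau^{-\alpha}.$$

*(iii) Suppose either that (a) $\pi$ is Gaussian and $f$ is a polynomial, or that (b) $\kappa$ is a Matérn kernel of order $s>1$ and both $V$ and $f$ are tame. Then, for any $0<\alpha<1/2$,*
$$\frac1T\sum_{n<T}|\mu_n^N(f)-\pi(f)|\le C\tau^{-\alpha}.$$

Since $\pi$ has a bounded density, $N$ balls of radius $cN^{-1/d}$ carry at most half of its mass when $c$ is small. No $N$-point method can therefore have a Wasserstein exponent above $1/d$. The ratio of the exponent in (ii) to this limit tends to one as $d$ grows. The exponent in (iii) does not depend on $d$.

The constants do depend on $d$ and $\gamma$, and the bandwidth is fixed in both theorems. For finite $N$ we do not prove that *every* late iterate is accurate: Theorem 3.1(i) allows an exceptional set of upper density $O(1/N)$. The selection rule below avoids this set.

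## 4 Applications: Gaussian targets and Bayesian models

**Gaussian targets**

SVGD is known to underestimate the variance when the dimension is large compared with the number of particles [1]. Theorem 3.2(iii) shows that this effect disappears in fixed dimension with a fixed bandwidth. For a Gaussian target and the Gaussian kernel, the average error of the particle mean and covariance is $O(N^{-\alpha})$ for every $\alpha<1/2$, uniformly over all horizons $T\ge N$.

**Logistic regression and mixtures**

Suppose that $V$ is a positive definite quadratic form plus a smooth function whose derivatives of all positive orders are bounded. Then $V$ is tame and satisfies (V). This covers the posterior of logistic regression under a Gaussian prior, as well as finite Gaussian mixtures with a common covariance matrix. For these targets the Gaussian kernel recovers all moments in the sense of Theorem 3.1. Matérn kernels recover them with an exponent arbitrarily close to that of independent sampling.

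**Selecting an iterate**

The quantity $D(\mu_n^N)^2$ is an explicit double sum over the particles, which costs as much to evaluate as one step of (1.1). Suppose we return the iterate that minimizes it over $n<T$. Lemmas 4.2 and 4.3 below hold for each measure separately, so this single configuration satisfies the bounds of Theorem 3.2. Likewise, if the particles converge as $n\to\infty$, their limit satisfies these bounds with $\tau=N$, as is seen by letting $T\to\infty$.

### 4.1 Proofs

We first bound the discrepancy. The appearance of $ND^2$ in the divergence of the $N$-particle vector field is the key observation of [3]. We use it pathwise, and Theorem 2.1 allows one step size to serve all $N$ and $T$.

**Lemma 4.1.** *Under the assumptions of Theorem 3.1 there is $\bar\gamma$, with the dependence stated there, such that the following holds. For each $\gamma\in(0,\bar\gamma]$ there is a nonrandom $C$ such that, almost surely, for all sufficiently large $N$ and all $T\ge1$,*
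$$\frac1T\sum_{n<T}D(\mu_n^N)^2\le\frac C\tau.$$

*Proof.* Let $M=\nu(|x|^2)+1$ and $M'=C_2(1+M)+1$, with $C_2$ from Theorem 2.1(ii). Consider the open balls
$$\mathcal B=\{\mathbf x\in\mathbb R^{dN}:|\mathbf x|^2<NM\},\qquad\mathcal B'=\{\mathbf x\in\mathbb R^{dN}:|\mathbf x|^2<NM'\}.$$
Write one step as $F(\mathbf x)=\mathbf x+\gamma\mathbf v(\mathbf x)$, where $\mathbf v_i=v_\mu(x_i)$ and $\mu$ is the empirical measure of $\mathbf x$. For $\gamma\le\gamma_*$ we have $F^n(\mathcal B)\subset\mathcal B'$ for all $n\ge0$.

The Jacobian of $\mathbf v$ is $J=J_1+J_2$. The matrix $J_1$ is block diagonal with blocks $\nabla v_\mu(x_i)$, and $J_2$ has blocks
$$
(J_2)_{ij}=\frac1N\Big[\nabla V(x_j)\nabla\kappa(x_i-x_j)^\top-\kappa(x_i-x_j)\nabla^2V(x_j)+\nabla^2\kappa(x_i-x_j)\Big].
$$
Each of these has Frobenius norm at most $C(1+|x_j|)/N$. Write $D=D(\mu)$. By (2.2) and $\nabla\kappa(0)=0$, on $\mathcal B'$ we have
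$$
\|J_1\|_{\rm op}\le\ell D\le C,\qquad\|J_1\|_F^2\le N\ell^2D^2,\qquad\|J_2\|_F\le C,\qquad\operatorname{tr}J_2\ge-dL-\ell^2,
$$
where $C$ depends only on $V$, $\kappa$ and $M'$.

Choose $\bar\gamma\le\gamma_*$ so that $2C\bar\gamma\le1/2$ and $\bar\gamma(L/2+2\ell^2)\le1/2$. Then $\|\gamma J\|_{\rm op}\le1/2$ on the convex set $\mathcal B'$, so $F$ is injective there. Hence $F^T$ is injective on $\mathcal B$.

For a real matrix $A$ with $\|A\|_{\rm op}\le1/2$, the power series of the logarithm and the bound $|\operatorname{tr}A^j|\le\|A\|_F^2\|A\|_{\rm op}^{j-2}$ give $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Also, by (2.2),
$$\operatorname{tr}J_1-\sum_i\nabla V(x_i)\cdot v_\mu(x_i)=ND^2.$$
Let $\Pi$ be the density of $\pi^{\otimes N}$. A Taylor expansion of $V$ now shows that, on $\mathcal B'$,
$$
\log\frac{\Pi(F(\mathbf x))\det\nabla F(\mathbf x)}{\Pi(\mathbf x)}
\ge\gamma ND^2-\gamma^2\Big(\frac L2+2\ell^2\Big)ND^2-C'\gamma
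\ge\frac{\gamma N}2D^2-C'\gamma.\tag{4.1}
$$

Regard $Y_T=\frac{\gamma N}2\sum_{n<T}D(\mu_n^N)^2-C'\gamma T$ as a function of the initial configuration. Summing (4.1) along the orbit and changing variables gives
$$\int_{\mathcal B}e^{Y_T}\Pi\,d\mathbf x\le\int_{\mathcal B}\Pi(F^T(\mathbf x))\det\nabla F^T(\mathbf x)\,d\mathbf x\le1.$$

Put $H=\mathrm{KL}(\nu\,\|\,\pi)+1$. Let $E_N$ be the set of $\mathbf x\in\mathcal B$ at which the density of $\nu^{\otimes N}$ is at most $e^{NH}\Pi(\mathbf x)$. By the strong law of large numbers, almost surely $(Z_1,\dots,Z_N)\in E_N$ for all large $N$. By Markov's inequality,
$$
\nu^{\otimes N}\big(E_N\cap\{Y_T>N(H+1)+2\log T\text{ for some }T\ge1\}\big)\le e^{-N}\sum_{T\ge1}T^{-2}.
$$
The Borel–Cantelli lemma therefore yields, for all large $N$ and all $T$,
$$\frac1T\sum_{n<T}D(\mu_n^N)^2\le\frac{2(H+1)}{\gamma T}+\frac{2C'}N+\frac{4\log T}{\gamma NT}\le\frac C\tau.\qquad∎$$

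*Proof of Theorem 3.1.* We first check that $D(\mu)=0$ forces $\mu=\pi$. In that case $\sigma_\mu=0$. By (2.1), $\mu(\mathcal Tg)=0$ for all $g\in C_c^\infty$, and by approximation for all $g\in C_c^1$. Taking $g=e^V\psi$ gives $\int\operatorname{div}\psi\;e^Vd\mu=0$ for all $\psi\in C_c^\infty$. Thus $e^V\mu$ is a multiple of Lebesgue measure, and $\mu=\pi$.

Next, $D$ is lower semicontinuous for $W_p$. Indeed, convergence in $W_p$ implies pointwise convergence of $\sigma_\mu$, and Fatou's lemma applies.

By the strong law, $|x|^p$ is almost surely uniformly integrable over $\{\mu_0^N:N\ge1\}$. By Theorem 2.1(iii), the $W_p$-closure $\mathcal M$ of $\{\mu_n^N:n\ge0,\ N\ge1\}$ is then compact. Hence $D$ has a positive lower bound $\delta_\varepsilon$ on $\{\mu\in\mathcal M:W_p(\mu,\pi)\ge\varepsilon\}$.

For $N\ge N_0$, the threshold of Lemma 4.1, the count in (i) is at most $\delta_\varepsilon^{-2}CT/\tau\le\delta_\varepsilon^{-2}C(1+T/N)$. For $N<N_0$ it is at most $T\le N_0T/N$. This proves (i).

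The functions $W_p(\mu,\pi)^p$ and $|\mu(f)-\pi(f)|$ of $\mu$ are continuous, bounded on $\mathcal M$ and zero at $\pi$. So (i) implies (ii).

For (iii), Theorem 2.1 gives $\mu_n(|x|^2)<M'$, so $\gamma\|\nabla v_{\mu_n}\|_{\rm op}\le1/2$ and $\mathrm{id}+\gamma v_{\mu_n}$ is a diffeomorphism. The calculation in (4.1), without $J_2$, gives the descent inequality familiar from [10, 9]:
$$
\mathrm{KL}(\mu_n\|\pi)-\mathrm{KL}(\mu_{n+1}\|\pi)=\int\log\frac{\pi(x+\gamma v_{\mu_n})\det(I+\gamma\nabla v_{\mu_n})}{\pi(x)}\,d\mu_n\ge\frac\gamma2D(\mu_n)^2.
$$
Thus $D(\mu_n)\to0$, and the same compactness argument finishes the proof. ∎

For the rates we replace compactness by two inequalities. Put $\Lambda(r)=\sup_{|\xi|\le r}\lambda(\xi)^{-1/2}$.

**Lemma 4.2.** *For each $\varepsilon>0$ there is $q>2$ with the following property. If $\mu(|x|^q)\le M$ and $0<\delta\le1$, then*
$$W_2(\mu,\pi)^2\le C\big(\delta^2+\delta^{-1-\varepsilon}\Lambda(1/\delta)D(\mu)\big),$$
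*where $C$ depends only on $V$, $\varepsilon$ and $M$.*

*Proof.* Take a Schwartz probability density whose Fourier transform is supported in the unit ball, and convolve it with the density proportional to $\exp(-\sqrt{1+|x|^2})$. The result $\eta$ is smooth and positive and has all moments. It satisfies $|\nabla\eta|\le\eta$, and its Fourier transform $\hat\eta$ is supported in the unit ball.

Let $Y\sim\mu$ and $Z\sim\eta$ be independent. The density $f$ of $X=Y+\delta Z$ satisfies $|\nabla\log f|\le1/\delta$ and $W_2(\mu,f)\le C\delta$. Define
$$u(x)=\nabla\log f(x)+E[\nabla V(Y)\mid X=x].$$
Then $\nabla\log f(X)+\nabla V(X)=u(X)+E[\nabla V(X)-\nabla V(Y)\mid X]$. By (3.1) and the Lipschitz continuity of $\nabla V$,
$$W_2(\mu,\pi)^2\le C\big(\delta^2+E|u(X)|^2\big).\tag{4.2}$$

The Fourier transform of $fu$ is $\hat\eta(\delta\xi)\sigma_\mu(\xi)$. Plancherel's theorem therefore gives $\|fu\|_{L^2}\le\Lambda(1/\delta)D(\mu)$.

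Put $U=\max\{|X|,\delta|u(X)|\}$. Since $\delta|u(X)|\le1+E[\,|\nabla V(Y)|\mid X]$, Jensen's inequality gives $EU^q\le C$. Splitting according to whether $U\le R$, we find for $R\ge1$ that
$$
E|u(X)|^2\le\frac R\delta\int_{|x|\le R}|fu|\,dx+\frac{E[U^21_{U>R}]}{\delta^2}
\le\frac{CR^{1+d/2}}\delta\Lambda(1/\delta)D(\mu)+\frac{CR^{2-q}}{\delta^2}.
$$
Choose $R=\delta^{-\varepsilon/(1+d/2)}$ and $q=2+4(1+d/2)/\varepsilon$, and insert the result into (4.2). ∎

The next proof follows the approach of [5, 7], which is to approximate a solution of the Stein equation by fields of finite kernel norm.

**Lemma 4.3.** *In either case of Theorem 3.2(iii) there is $j>0$ with the following property. For each integer $q\ge1$ there are $q'\ge1$ and $C$ such that, for all $R\ge1$ and all $\mu$ with a finite moment of order $q'$,*
$$|\mu(f)-\pi(f)|\le CR^jD(\mu)+CR^{-q}\big(1+\mu(|x|^{q'})\big).$$

*Proof.* We may assume that $\pi(f)=0$. We first construct a tame vector field $g$ with $\mathcal Tg=f$.

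In case (a), the operator $P\mapsto\mathcal T\nabla P$ maps the polynomials of degree at most $\deg f$ into those of the same degree bound with $\pi$-mean zero. Its kernel consists of the constants, because $\pi(P\,\mathcal T\nabla P)=-\pi(|\nabla P|^2)$. By counting dimensions it is onto, so $g$ can be taken to be polynomial.

In case (b), take $r_0$ from (2.3) and define, for $|x|>r_0$,
$$g_1(x)=-x\int_1^\infty t^{d-1}f(tx)\,e^{V(x)-V(tx)}\,dt.$$
By (2.3), $V(tx)-V(x)\ge m|x|^2(t^2-1)/4$. We may thus differentiate under the integral, and all derivatives of $g_1$ grow at most polynomially. Furthermore,
$$\operatorname{div}(e^{-V}g_1)(x)=-\int_1^\infty\frac d{dt}\big[t^df(tx)e^{-V(tx)}\big]\,dt=f(x)e^{-V(x)},$$
so $\mathcal Tg_1=f$ for $|x|>r_0$.

Let $\zeta$ be smooth, equal to $0$ for $|x|\le r_0+1$ and to $1$ for $|x|\ge r_0+2$. The function $e^{-V}(f-\mathcal T(\zeta g_1))$ is smooth and compactly supported, and integration by parts shows that its integral is zero. It is therefore the divergence of a smooth compactly supported field $w$. Then $g=\zeta g_1+e^Vw$ is tame and $\mathcal Tg=f$.

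Now let $\chi_0$ be a real Schwartz function with $\chi_0(0)=1$ and compactly supported Fourier transform. The function $\chi=1-(1-\chi_0)^{q+1}$ has the same properties and satisfies $|1-\chi(x)|+|\nabla\chi(x)|\le C|x|^q$. For the Schwartz field $g_R=\chi(\cdot/R)\,g$ we obtain, with a suitable $q'$,
$$
|f-\mathcal Tg_R|(x)=\big|(1-\chi(x/R))f(x)-R^{-1}g(x)\cdot\nabla\chi(x/R)\big|\le CR^{-q}(1+|x|^{q'}).
$$

By (2.1), it remains to show that $\|g_R\|_\kappa\le CR^j$ with $j$ independent of $q$. In case (a), the Fourier transform of $g_R$ is supported in a ball that does not depend on $R\ge1$. Hence $\|g_R\|_\kappa\le C\|g_R\|_{L^2}\le CR^{\deg g+d/2}$.

In case (b), $\|\cdot\|_\kappa$ is bounded by a multiple of the Sobolev norm of order $k=\lceil s+d/2\rceil$. Choose $j_0\ge0$ so that the derivatives of $g$ up to order $k$ are $O(1+|x|^{j_0})$. The Leibniz rule then gives $\|g_R\|_\kappa\le CR^{j_0+d/2}$. ∎

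*Proof of Theorem 3.2.* For each fixed $q$, almost surely $\mu_0^N(|x|^q)\le\nu(|x|^q)+1$ for all large $N$. Theorem 2.1(ii) then bounds $\sup_n\mu_n^N(|x|^q)$ by a nonrandom constant. By Lemma 4.1 and the Cauchy–Schwarz inequality, $T^{-1}\sum_{n<T}D(\mu_n^N)\le C\tau^{-1/2}$. Averaging Lemma 4.2 over $n$ gives
$$\frac1T\sum_{n<T}W_2(\mu_n^N,\pi)^2\le C\big(\delta^2+\delta^{-1-\varepsilon}\Lambda(1/\delta)\,\tau^{-1/2}\big).$$

For the Gaussian kernel, $\Lambda(1/\delta)=Ce^{h^2/(4\delta^2)}$. Take $\varepsilon=1$. If $\log\tau\ge h^2$, choose $\delta^2=h^2/\log\tau$, so that $\Lambda(1/\delta)=C\tau^{1/4}$. Otherwise choose $\delta=1$. This proves (i).

For the Matérn kernel, $\Lambda(1/\delta)\le C\delta^{-s-d/2}$. The choice $\delta=\tau^{-1/(d+2s+6+2\varepsilon)}$ makes the right-hand side at most $C\delta^2$. Since $\varepsilon>0$ is arbitrary, (ii) follows.

Finally, averaging Lemma 4.3 bounds the left-hand side of (iii) by $C(R^j\tau^{-1/2}+R^{-q})$. Take $R=\tau^{(1/2-\alpha)/j}$ and an integer $q\ge j\alpha/(1/2-\alpha)$. ∎
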